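# Hybrid Algorithms for Asymptotically Nonexpansive Semigroups: An Exact Integral Condition for the Implicit Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hybrid algorithms are studied for a strongly monotone Lipschitzian variational inequality over the nonempty common fixed point set of a semigroup on a Hilbert space. The squared Lipschitz constants of the semigroup are at most $1+\omega(s)$, where $\omega$ decreases to zero. For steps $\lambda_n\to0$ and averaging times $t_n\to\infty$, the solutions of the implicit scheme converge strongly for all semigroups with modulus $O(\omega)$ if and only if $\int_{t_n}^{t_n/\lambda_n}\sqrt{\omega(s)}\,ds/s\to0$. Under this condition, solutions with residual $o(\lambda_n)$ exist and converge too. For slowly varying parameters with $n\lambda_n^3\to\infty$, the same condition gives strong convergence of the averages of an explicit algorithm with memory. Its iterates converge under a stronger, logarithmic condition.

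## 1. Introduction

Let $H$ be a real Hilbert space. By a *modulus* we mean a nonincreasing function $\omega:[0,\infty)\to[0,\infty)$ that tends to $0$ at infinity. A family $S=\{T(s):s\ge0\}$ of self-mappings of $H$ is an *asymptotically nonexpansive semigroup with modulus $\omega$* if

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$ for $s,t\ge0$,

(ii) every orbit $s\mapsto T(s)x$ is continuous,

(iii) $\|T(s)x-T(s)y\|^2\le(1+\omega(s))\|x-y\|^2$ for $x,y\in H$ and $s\geq 0$.

The case $\omega=0$ is that of nonexpansive semigroups. We always assume that the common fixed point set $\operatorname{Fix}(S)$ is nonempty, and we put
$$A_tx=\frac1t\int_0^tT(s)x\,ds,\qquad \varepsilon(t)=\frac1t\int_0^t\omega(s)\,ds .$$

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Since $\operatorname{Fix}(S)$ is closed and convex, exactly one $x^*\in\operatorname{Fix}(S)$ satisfies
$$\langle Fx^*,u-x^*\rangle\ge0\qquad\forall u\in\operatorname{Fix}(S).\tag{1.1}$$

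Yamada's hybrid steepest-descent method [1] solves such problems without projecting onto the constraint set. For nonexpansive semigroups, Yang, Yao, Liou and Chen [2, Theorem 3.1] proved that the solutions of
$$x_n=A_{t_n}(x_n-\lambda_nFx_n)\tag{1.2}$$
converge strongly to $x^*$ when $\lambda_n\to0$ and $t_n\to\infty$. Their statement for nets follows from the one for sequences. They also proved a convergence theorem [2, Theorem 3.3] for the explicit scheme
$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n .\tag{1.3}$$

For $\omega\ne0$, the closest earlier results are those of Shimizu and Takahashi [3] and Shioji and Takahashi [4], where $F=I-u$. Later developments include [5–7]. The results of this type known to us require the step to dominate the excess of the Lipschitz constants over $1$. For (1.2) this means $\varepsilon(t_n)=O(\lambda_n)$, with a constant small enough to make the mapping a contraction. Projection methods such as [8] avoid this coupling, but they take the Lipschitz constants as input.

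In this paper we determine the exact coupling for (1.2). It is
$$\lim_{n\to\infty}\int_{t_n}^{t_n/\lambda_n}\frac{\sqrt{\omega(s)}}{s}\,ds=0.\tag{C}$$
Theorem 3.1 shows that (C) is sufficient for convergence, and that it is necessary in the class of semigroups with modulus $O(\omega)$. Two cases show the size of the improvement.

- Condition (C) holds if $\omega(t_n)\log^2\lambda_n\to0$. The steps may thus be exponentially smaller than the contraction argument allows.
- If $\int_1^\infty\sqrt{\omega(s)}\,ds/s<\infty$, then (C) holds for all $\lambda_n\to0$ and $t_n\to\infty$. This covers every polynomial rate of decay.

Theorem 3.3 gives an explicit method under (C), for slowly varying parameters with $n\lambda_n^3\to\infty$. The method inserts a weighted mean of earlier points into (1.3).

Both results rest on a comparison between the graphs of $I-A_t$ and $\frac12(I-A_{2t})$. Each doubling of the averaging time costs a relative error of order $\sqrt{\varepsilon(t)}$, and the integral in (C) adds up these errors.

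## 2. Preliminaries

Throughout, $S$ has modulus $\omega$ and $B_t=I-A_t$. The function $\varepsilon$ is nonincreasing, tends to $0$, and satisfies $\omega\le\varepsilon$. The letter $C$ denotes constants that depend only on the fixed data and may change from line to line.

If $\|Ux-Uy\|^2\le(1+a)\|x-y\|^2$ and $B=I-U$, then
$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2-\tfrac a2\|x-y\|^2.\tag{2.1}$$
This applies to $T(s)$ with $a=\omega(s)$ and to $A_t$ with $a=\varepsilon(t)$. We also use the fact that a Lipschitzian strongly monotone operator on $H$ is bijective.

The first lemma follows the standard shift argument for means (cf. [3, 4]).

**Lemma 2.1.** *The set $\operatorname{Fix}(S)$ is closed and convex. If $t_n\to\infty$, $y_n\rightharpoonup w$ and $B_{t_n}y_n\to0$, then $w\in\operatorname{Fix}(S)$.*

*Proof.* Closedness is clear. If $T(h)w\to w$ as $h\to\infty$, then $T(s)w=\lim_hT(s+h)w=w$ for all $s$. For $p,q\in\operatorname{Fix}(S)$ and $w=(1-a)p+aq$ with $a\in[0,1]$,
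$$\|T(h)w-w\|^2=(1-a)\|T(h)w-p\|^2+a\|T(h)w-q\|^2-a(1-a)\|p-q\|^2\le\omega(h)\|p-q\|^2 .$$
This proves convexity.

For the last assertion, note that $K=\sup_{s,n}\|T(s)y_n-w\|^2$ is finite. For fixed $h$, shifting the integral gives
$$\frac1{t_n}\int_0^{t_n}\big(\|T(s)y_n-T(h)w\|^2-\|T(s)y_n-w\|^2\big)ds\le K\omega(h)+o(1).$$
Since $A_{t_n}y_n\rightharpoonup w$, the left side tends to $\|w-T(h)w\|^2$. Hence $T(h)w\to w$. ∎

**Lemma 2.2.** *For all sufficiently large $t$, all $x\in H$ and $0<s\le2t$,*
$$\|T(s)x-x\|\le C\|B_tx\|,\qquad\|A_sx-A_tx\|\le C|s/t-1|\,\|B_tx\|.$$

*Proof.* Put $L^2=1+\omega(0)$ and $\phi(a)=\|T(at)x-x\|^2$. By the variance identity,
$$\int_0^1\phi=\|B_tx\|^2+\iint_{a,b\ge0,\ a+b\le1}\|T((a+b)t)x-T(bt)x\|^2\,da\,db .$$
The double integral is at most $\int_0^1(1-a+\varepsilon(t))\phi(a)\,da$. Thus
$$\int_0^1a\phi(a)\,da\le\|B_tx\|^2+\varepsilon(t)\max_{[0,1]}\phi .$$
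We also have $\phi(a)\le2L^2\phi(b)+2\phi(a+b)$. Averaging over $b\in[\frac14,\frac12]$ gives
$$\max_{[0,1/2]}\phi\le64L^2\int_0^1a\phi(a)\,da.$$
Since $\phi(2a)\le4L^2\phi(a)$, the first estimate follows once $\varepsilon(t)\le1/(512L^4)$. The second follows from the first, because the uniform densities on $[0,s]$ and $[0,t]$ are at $L^1$-distance at most $2|s/t-1|$. ∎

The next lemma is the comparison of graphs. The regularization in its proof is the device used by Brezis and Haraux [9] to compare ranges of monotone operators.

**Lemma 2.3.** *Let $t$ be sufficiently large and $\theta>0$ sufficiently small, with $\theta^2\ge2\varepsilon(t)$. Let $P,Q$ be the operators $B_t$ and $\frac12B_{2t}$, in either order. For every $u\in H$ there is $u'\in H$ with*
$$\|Qu'-Pu\|\le C\theta\|Pu\|,\qquad\|u'-u\|\le C\theta^{-1}\|Pu\|.$$

*Proof.* Put $E_s=I-T(s)$. The semigroup law gives
$$\tfrac12B_{2t}x-B_ty=\frac1{2t}\int_0^t\big[(E_sx-E_sy)+(E_sT(s)x-E_sy)\big]ds .$$
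Write $x-y=(T(s)x-y)+E_sx$. Applying (2.1) and completing the square, we get
$$\langle E_sT(s)x-E_sy,x-y\rangle\ge-\omega(s)\|x-y\|^2-\big(\tfrac12+\omega(s)\big)\|E_sx\|^2 .$$
Now apply (2.1) to $E_sx-E_sy$, integrate, and use Lemma 2.2 at time $2t$. This yields
$$\langle\tfrac12B_{2t}x-B_ty,x-y\rangle\ge-\varepsilon(t)\|x-y\|^2-C\|B_{2t}x\|^2 .\tag{2.2}$$

By (2.1), $Q+\theta^2I$ is strongly monotone. So there is $u'$ with $Qu'+\theta^2(u'-u)=Pu$. Put $K=\max\{\|Pu\|,\|Qu'\|\}$. For either order of $P$ and $Q$, (2.2) gives
$$\theta^2\|u'-u\|^2\le\tfrac12\theta^2\|u'-u\|^2+CK^2.$$
Therefore $\|u'-u\|\le CK/\theta$ and $\|Qu'-Pu\|\le C\theta K$. For small $\theta$ the last inequality implies $K\le2\|Pu\|$. ∎

For the rest of this section, suppose that $0\in\operatorname{Fix}(S)$ and that the positive sequences $\lambda_n\to0$ and $t_n\to\infty$ satisfy (C). We write $\lambda=\lambda_n$ and $t=t_n$, with $n$ large. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in all points of $H$ that occur. For $j\ge0$ put
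$$G_j=2^{-j}B_{2^jt},\qquad\theta_j=\big(2\varepsilon(2^jt)+2^{-j}\lambda\big)^{1/2},\qquad\mu_j=2^{-j}\theta_j^2,\qquad\nu_j=2^{-j}\theta_j^{3/2}.$$
Let $J$ be the least $j\ge0$ with $\nu_j\le\lambda$. Put
$$\Theta=\sum_{j=0}^J\theta_j,\qquad d_0=\theta_0^2,\qquad d_j=2^{j-1}/\theta_{j-1}\quad(j\ge1).$$
Since $\theta_j^2/2\le\theta_{j+1}^2\le\theta_j^2$, we have $\mu_j/4\le\mu_{j+1}\le\mu_j/2$. Moreover,
$$\mu_j\le\sqrt{\theta_0}\,\nu_j\quad(j\ge0),\qquad \mu_jd_j\le\theta_j,\quad d_j\nu_{j-1}\le\sqrt{\theta_0}\quad(j\ge1).\tag{2.3}$$
By (2.1),
$$\langle G_jx-G_jy,x-y\rangle\ge-\tfrac14\mu_j\|x-y\|^2.\tag{2.4}$$

**Lemma 2.4.** *We have $\Theta\to0$, $\mu_J=o(\lambda)$ and $2^J\lambda\to0$. Any point of $H$ can be prescribed as either the first or the last term of a chain $y^0,\dots,y^J$ for which the vectors $g^j=G_jy^j$ satisfy, for $1\le j\le J$,*
$$\tfrac12\|g^0\|\le\|g^j\|\le2\|g^0\|,\quad\|g^j-g^{j-1}\|\le C\theta_{j-1}\|g^0\|,\quad\|y^j-y^0\|\le Cd_j\|g^0\|.\tag{2.5}$$
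*In particular,*
$$\|g^J-g^0\|+\lambda\|y^J-y^0\|\le o(1)\|g^0\|.\tag{2.6}$$
*For two such chains $(y^j)$ and $(\tilde y^j)$, put $v=y^0-\frac12g^0$ and $\tilde v=\tilde y^0-\frac12\tilde g^0$. Then, for $0\le j\le J$,*
$$\langle g^j-\tilde g^j,v-\tilde v\rangle\ge-\mu_j\|v-\tilde v\|^2-Cd_j\big(\|g^0\|^2+\|\tilde g^0\|^2\big).\tag{2.7}$$

*Proof.* Clearly $\theta_0\to0$ and $\mu_J\le\sqrt{\theta_0}\,\lambda$. If $J\ge1$, then $2^{J-1}\lambda<\theta_0^{3/2}$, so $2^J\lambda\to0$. Since $\omega$ is nonincreasing,
$$\theta_{j+1}\le\theta_j/\sqrt2+\sqrt{\omega(2^jt)}.$$
Summing over $j<J$, we obtain
$$(1-2^{-1/2})\Theta\le2\theta_0+\frac1{\log2}\int_t^{t/\lambda}\frac{\sqrt{\omega(s)}}s\,ds\longrightarrow0 .$$

To build the chain, apply Lemma 2.3 at the times $2^jt$ with $\theta=\theta_j$, for $0\le j<J$, in increasing or decreasing order. The products $\prod_{j<J}(1\pm C\theta_j)$ tend to $1$, and $d_{j+1}\ge2d_j$ for $j\ge1$. This proves (2.5). If $J\ge1$, then $\lambda d_J\le\sqrt{\theta_0}$ by (2.3), and (2.6) follows. If $J=0$, (2.6) is trivial.

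For $j\ge1$ we have $\|y^j-v\|\le Cd_j\|g^0\|$ and $\mu_jd_j\le1$. Hence (2.7) follows from (2.4). For $j=0$, (2.1) bounds the left side of (2.7) below by $-\frac14\mu_0\|y^0-\tilde y^0\|^2$. This suffices because $d_0=\mu_0$. ∎

The remaining two lemmas are needed only for the explicit algorithm. Define $p_k$ by
$$(1-z)^{1/3}=1-\sum_{k\ge1}p_kz^k,\qquad\text{that is,}\qquad p_1=\tfrac13,\quad p_{k+1}=\frac{k-1/3}{k+1}\,p_k .\tag{2.8}$$
These are the Grünwald–Letnikov weights of fractional calculus (see [10]). They are positive, they sum to $1$, and $p_k\le Ck^{-4/3}$.

Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $\ell^2(\mathbb Z;H)$. On this space put
$$(\Delta_kv)_i=v_i-v_{i-k},\qquad D=\sum_{k\ge1}p_k\Delta_k,$$
$$\mathcal E(a,v)=\sum_{k\ge1}p_k(\Delta_ka,\Delta_kv)=(a,Dv+D^*v).$$

**Lemma 2.5.** *For $a,v\in\ell^2(\mathbb Z;H)$ and $K\ge1$,*
$$\Big|\sum_{k\ge K}p_k(\Delta_ka,\Delta_kv)\Big|\le2\|a\|_2\|Dv\|_2,\qquad\sum_{k\ge1}k^{-5/3}\|\Delta_kv\|_2^2\le C\|Dv\|_2^2 .\tag{2.9}$$
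*If $v$ is supported in a finite interval $W$ and $w=1_WDv$, then*
$$\|Dv\|_2\le2\|w\|_2,\qquad\mathcal E(w,v)\ge\|w\|_2^2.\tag{2.10}$$

*Proof.* The Fourier symbol of $D$ is $\sigma(\xi)=(1-e^{i\xi})^{1/3}$, $|\xi|\le\pi$. We have
$$\sum_kp_k|1-e^{ik\xi}|^2=2\operatorname{Re}\sigma\le2|\sigma|,\qquad\sum_kk^{-5/3}\min\{k^2\xi^2,4\}\le C|\xi|^{2/3}\le C|\sigma|^2 .$$
Plancherel's theorem gives (2.9).

Since $|\arg\sigma|\le\pi/6$, we also have $(Dv,D^*v)=(D^2v,v)\ge\frac12\|Dv\|_2^2$. Now $Dv$ vanishes to the left of $W$, and $D^*v$ vanishes to the right of $W$. Therefore $(w,D^*v)\ge\frac12\|Dv\|_2^2$. Both parts of (2.10) follow, because $\|D^*v\|_2=\|Dv\|_2$ and $(w,Dv)=\|w\|_2^2$. ∎

**Lemma 2.6.** (a) *Let $(y_i)_{i\in\mathbb Z}$ be finitely supported, $g_i=B_ty_i$ and $v_i=y_i-\frac12g_i$. Then*
$$-\mathcal E(g,v)\le o(1)\big(\|g\|_2^2+\|Dv\|_2^2+\lambda\,\mathcal E(v,v)\big).$$

(b) *Let $y\in H$, $\|y\|\le R$ with $R>0$, $g=B_ty$ and $v=y-\frac12g$. Then*
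$$-\langle g,v\rangle\le C\big(\Theta+\sqrt{\theta_0}\big)R\|g\|+o(\lambda)R^2 .$$

*Proof.* (a) Choose a chain starting at each $y_i$. This gives finitely supported sequences $g^0=g,g^1,\dots,g^J$. Put
$$K_0=1,\qquad K_j=(\sqrt\Theta/\mu_j)^3\quad(1\le j\le J),\qquad K_{J+1}=\infty .$$
These numbers increase. Let $j(k)$ be the index $j$ with $K_j\le k<K_{j+1}$. By (2.7),
$$-(\Delta_kg^{j(k)},\Delta_kv)\le\mu_{j(k)}\|\Delta_kv\|_2^2+Cd_{j(k)}\|g\|_2^2 .$$
If $j(k)<J$, then $\mu_{j(k)}\le4\mu_{j(k)+1}\le4\sqrt\Theta\,k^{-1/3}$. Also, by (2.3),
$$\sum_kp_kd_{j(k)}\le d_0+C\sum_{j=1}^Jd_jK_j^{-1/3}\le C\sqrt\Theta .$$
Hence, by the second estimate in (2.9),
$$-\sum_kp_k(\Delta_kg^{j(k)},\Delta_kv)\le C\sqrt\Theta\big(\|Dv\|_2^2+\|g\|_2^2\big)+\mu_J\mathcal E(v,v).$$
The sum on the left differs from $\mathcal E(g,v)$ by
$$\sum_{j=1}^J\sum_{k\ge K_j}p_k\big(\Delta_k(g^j-g^{j-1}),\Delta_kv\big).$$
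By (2.5) and the first estimate in (2.9), this difference is at most $C\Theta\|g\|_2\|Dv\|_2$ in absolute value. This proves (a).

(b) By (2.5), and by (2.7) with the zero chain, every $j\le J$ satisfies
$$-\langle g,v\rangle\le C\big(\Theta R\|g\|+\mu_jR^2+d_j\|g\|^2\big).$$
Take the least $j$ with $\nu_j\le\max\{\lambda,\|g\|/R\}$ and use (2.3). If $j=0$, bound the last term using $\|g\|\le CR$. ∎

## 3. Main Results

We begin with the implicit scheme. Denote its residual by
$$\operatorname{res}_n(x)=\|x-A_{t_n}(x-\lambda_nFx)\|.$$

**Theorem 3.1.** *Let $\omega$ be a modulus, and let $\lambda_n\to0$ and $t_n\to\infty$ be positive sequences.*

(a) *Assume (C). Let $S$ be a semigroup with modulus $\omega$ on a real Hilbert space $H$, with $\operatorname{Fix}(S)\ne\emptyset$. Let $F$ be Lipschitzian and strongly monotone, and let $x^*$ solve (1.1). There are a constant $C$ and numbers $\zeta_n\to0$ such that, for all large $n$,*
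$$\|x-x^*\|\le\frac C{\lambda_n}\operatorname{res}_n(x)+\zeta_n\qquad\forall x\in H.\tag{3.1}$$
*Sequences $\{x_n\}$ with $\operatorname{res}_n(x_n)=o(\lambda_n)$ exist, and each of them converges strongly to $x^*$. In particular, so does every sequence of solutions of (1.2).*

(b) *Assume that (C) fails. Then there is a semigroup on $\ell^2$ that fixes $0$, has a constant multiple of $\omega$ as a modulus, and has the following property. For $F=I$, there is a bounded sequence of exact solutions of (1.2) that does not converge strongly to $x^*=0$.*

Condition (C) is unchanged when $\omega$ is multiplied by a positive constant. It is therefore necessary and sufficient in the class of semigroups with modulus $O(\omega)$.

*Proof of (a).* After a translation we may assume that $x^*=0$. We use the notation of Lemma 2.4.

By (2.4) and $\mu_J=o(\lambda)$, the operator $G_J+\lambda F$ is $(\eta\lambda/2)$-strongly monotone for large $n$. Let $\bar x$ be its zero. Comparison with the point $0$ gives
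$$\tfrac\eta2\|\bar x\|^2\le-\langle F0,\bar x\rangle .$$
So $\bar x$ stays bounded, and $B_{2^Jt}\bar x=-2^J\lambda F\bar x\to0$. By Lemma 2.1, its weak cluster points lie in $\operatorname{Fix}(S)$. The last display and (1.1) now show that $\bar x\to0$.

Let $y\in H$ and $r=B_ty+\lambda Fy$. Take a chain with $y^0=y$. By strong monotonicity and (2.6),
$$\|y-\bar x\|\le\|y-y^J\|+\frac2{\eta\lambda}\|g^J+\lambda Fy^J\|\le\frac C\lambda\|r\|+\frac{o(1)}\lambda\|B_ty\| .$$
Since $\|B_ty\|\le\|r\|+C\lambda(1+\|y\|)$, it follows that
$$\|y\|\le\frac C\lambda\|B_ty+\lambda Fy\|+o(1)\qquad\forall y\in H.\tag{3.2}$$
If $y=x-\lambda Fx$, then
$$\|(x-A_ty)-(B_ty+\lambda Fy)\|=\lambda\|Fx-Fy\|\le C\lambda^2(1+\|x\|).\tag{3.3}$$
Together with $\|x\|\le\|y\|+C\lambda(1+\|x\|)$, these estimates give (3.1).

For existence, take a chain with $y^J=\bar x$. Then $\|g^J\|=O(\lambda)$. By (2.5) and (2.6), $y^0\to0$ and $\|B_ty^0+\lambda Fy^0\|=o(\lambda)$. When $\lambda\kappa\le\frac12$, the equation $x-\lambda Fx=y^0$ has a solution by the contraction principle, and this solution stays bounded. By (3.3), its residual is $o(\lambda)$.

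*Proof of (b).* We construct a flow along a slowly turning spiral. Spiral mappings as nearly isometric deformations go back to John [11].

Since (C) fails, $\omega$ is everywhere positive. The function $\int_1^2\omega(as)\,da$ lies between $\omega(2s)$ and $\omega(s)$. Replacing $\omega$ by it, we may assume that $\omega$ is continuous on $(0,\infty)$. There is an infinite set of indices $n$ along which the numbers
$$c_n=\pi\Big/\int_{8t_n}^{2t_n/\lambda_n}\frac{\sqrt{\omega(s)}}s\,ds$$
are bounded. We may assume that $\lambda_n<\frac14$ and $c_n\sqrt{\omega(8t_n)}\le\frac12$ on this set. Fix such an $n$ and drop the index.

*The coordinates.* For $u\in\mathbb R$ put
$$b(u)=c\,\omega\big(\max\{8t,\,2tu/\lambda\}\big)^{1/2}\le\tfrac12.$$
This function is nonincreasing, and it is constant for $u\le4\lambda$. Put
$$\vartheta(\rho)=\int_{\max\{\rho,4\lambda\}}^1\frac{b(u)}u\,du\quad(0\le\rho\le1),\qquad\vartheta(\rho)=0\quad(\rho\ge1).$$
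Thus $\vartheta=\pi$ on $[0,4\lambda]$. On the Euclidean plane $\mathbb C$ define
$$\Phi(z)=ze^{i\vartheta(|z|)},\qquad\Lambda(z)=z+\tfrac14(|z|-\operatorname{Re}z),\qquad\Psi=\Lambda\circ\Phi^{-1}.$$
Both $\Phi$ and $\Lambda$ are bijections, and they and their inverses are $2$-Lipschitzian. Also $\Psi^{-1}(u)=\Phi(u)$ for $u\ge0$.

Let $\psi=\operatorname{Re}\Psi$ and $h=\frac14+\frac34\cos$. Then $\psi(\rho e^{i\varphi})=\rho\,h(\varphi-\vartheta(\rho))\le\rho$. Since $h^2+h'^2\le1-\frac13h'^2$, almost everywhere we have
$$|\nabla\psi|^2=(h-\rho\vartheta'h')^2+h'^2\le1-\tfrac13h'^2+2b(\rho)|h'|+b(\rho)^2\le1+4b(\rho)^2.\tag{3.4}$$

*The flow.* Let $q(v)=v^{1/3}+v^3$, with the real cube root, and put
$$V(u)=\frac{2\lambda}{(1-\lambda)t}\cdot\frac{1+4b(u)^2}{1+4b(0)^2}\quad(u<1),\qquad V(u)=0\quad(u\ge1).$$
Consider the system
$$\dot u=V(u)+q(\max\{-u,0\}),\qquad\dot v=-q(v),$$
in which $u$ stops on reaching $1$. Both right sides are nonincreasing, so the system defines a nonexpansive semigroup $Y(s)$ on the points $u+iv$. Put $U(s)=\Psi^{-1}Y(s)\Psi$. Each $U(s)$ is $16$-Lipschitzian and fixes $1$.

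*The modulus.* Let $s\ge4$. Since $\int_0^\infty dv/q(v)\le2$, every solution has $v=0$ and $u\ge0$ from time $2$ on. Hence $U(s)z=\Phi(u(s))$, where $u(0)=\psi(z)$. We bound the local Lipschitz constant of $U(s)$ at a point $z\ne1$.

- If $\psi(z)\ge1$, then $|z|>1$ and $U(s)=\max\{\psi,1\}$ near $z$. Since $\vartheta=0$ there, the constant is at most $1$.
- If $\psi(z)<1$ and $u$ reaches $1$ before time $s$, then $U(s)$ is constant near $z$.
- Otherwise, the bound $V\ge\lambda/t$ on $(-\infty,1)$ gives $u(s)\ge s\lambda/(2t)$. Thus $b(u(s))^2\le c^2\omega(s)$.

In the third case we use (3.4) and $b(|z|)\le b(u(0))$. The derivative of a scalar flow is the ratio of its final and initial speeds. So the constant is at most
$$\sqrt{1+4b(u(0))^2}\cdot\frac{1+4b(u(s))^2}{1+4b(u(0))^2}\cdot\sqrt{1+b(u(s))^2}\le\big(1+4c^2\omega(s)\big)^{3/2}.$$
Since $\omega(4)>0$ and the $c_n$ are bounded, $U$ has modulus $C\omega$, with $C$ independent of $n$.

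*The solutions.* Put $T_n(s)z=1-U(s)(1-z)$, so that $T_n(s)0=0$. For $s\le t$ we have $V(0)s\le4\lambda$. Therefore $U(s)0=-V(0)s$ and $T_n(s)1=1+V(0)s$. It follows that
$$\frac1t\int_0^tT_n(s)1\,ds=\frac1{1-\lambda}.$$
Thus $1/(1-\lambda_n)$ solves (1.2) for $T_n$ and $F=I$.

Let $S$ be the $\ell^2$-direct sum of the $T_n$ over the selected indices. It has modulus $C\omega$, and its orbits are continuous by dominated convergence. For a selected $n$, let $x_n$ have the entry $1/(1-\lambda_n)$ in the $n$th plane and zeros elsewhere. For all other $n$, let $x_n=0$. Each $x_n$ solves (1.2), the sequence is bounded, and $\|x_n\|\ge1$ infinitely often. ∎

We turn to an explicit method. It takes $\alpha_n=\frac12$ in (1.3) and, in the manner of Mann's mean value process [12], starts each step from a mean of earlier points.

**Algorithm 3.2.** Given $x_0\in H$ and positive sequences $\{\lambda_n\}$ and $\{t_n\}$, define for $n\ge0$
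$$y_n=x_n-\lambda_nFx_n,\qquad u_n=\tfrac12y_n+\tfrac12A_{t_n}y_n,\qquad x_{n+1}=x_0+\sum_{k=1}^{n+1}p_k(u_{n+1-k}-x_0),\tag{3.5}$$
where the $p_k$ are given by (2.8).

**Theorem 3.3.** *Let $S$ be a semigroup with modulus $\omega$ on a real Hilbert space, with $\operatorname{Fix}(S)\ne\emptyset$. Let $F$ be Lipschitzian and strongly monotone, and let $x^*$ solve (1.1). Assume that*

(i) *$\lambda_n\to0$, $n\lambda_n^3\to\infty$ and $t_n\to\infty$,*

(ii) *$\lambda_{n+1}/\lambda_n=1+O(1/n)$ and $t_{n+1}/t_n=1+O(1/n)$,*

(iii) *condition (C) holds.*

*Then the sequence generated by (3.5) satisfies*
$$\frac1N\sum_{n=1}^N\|x_n-x^*\|^2\to0 .$$
*In particular, the averages $\frac1N\sum_{n=1}^Nx_n$ converge strongly to $x^*$. If (iii) is strengthened to $\varepsilon(t_n)\log^4\lambda_n\to0$, then $\{x_n\}$ and $\{y_n\}$ themselves converge strongly to $x^*$.*

*Proof.* Assume again that $x^*=0$. Put $u_n=x_0$ for $n<0$, so that $x_n=\sum_{k\ge1}p_ku_{n-k}$ for $n\ge0$. By (i), we can choose positive integers $M_N=o(N)$ such that
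$$\lambda_N^3M_N\to\infty,\qquad\lambda_N^3M_N\le\log(1/\lambda_N)\quad\text{for large }N.$$

*Step 1: an estimate on windows.* Let $W=\{m,\dots,m+M-1\}$, where $N/4\le m\le N$ and $1\le M\le M_N$. All terms $o(1)$ in this step are uniform in $m$ and $M$ as $N\to\infty$. Put $\lambda=\lambda_m$ and $t=t_m$. By (ii), $\lambda$ is comparable with $\lambda_N$, and both $\lambda_n/\lambda$ and $t_n/t$ equal $1+o(1)$ on $W$.

For $n\in W$ define
$$g_n=B_ty_n,\qquad v_n=y_n-\tfrac12g_n,\qquad r_n=\tfrac12g_n+\lambda Fv_n,\qquad f_n=\sum_{i\ge1}p_{n-m+i}u_{m-i}.$$
Extend these four sequences by zero outside $W$.

Estimate (3.2), applied to the operator $2F$, gives
$$\|y_n\|\le C\|r_n\|/\lambda+C\|g_n\|+o(1).$$
We also have $\|g_n\|\le2\|r_n\|+C\lambda(1+\|y_n\|)$ and $\|x_n\|\le2\|y_n\|+o(1)$. Hence, on $W$,
$$\|x_n\|\le\frac C\lambda\|r_n\|+o(1),\qquad\|g_n\|+\lambda\|Fx_n\|+\|x_n-v_n\|\le C(\|r_n\|+\lambda).\tag{3.6}$$
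Put $Z=\|r\|_2+\lambda\sqrt M$. Then $\|g\|_2\le CZ$.

On $W$, the recursion (3.5) reads
$$(D(1_Wu))_n-f_n=u_n-x_n=-\tfrac12B_{t_n}y_n-\lambda_nFx_n .$$
By Lemma 2.2, $\|B_{t_n}y_n-g_n\|=2\|u_n-v_n\|\le o(1)\|g_n\|$. Put $w=1_WDv$. Using (3.6), we obtain
$$\|w+r-f\|_2\le o(1)Z.\tag{3.7}$$

Next write $r=\frac12g+\lambda(Fv-F0)+\lambda1_WF0$, where $F$ acts coordinatewise. Strong monotonicity gives $\mathcal E(Fv-F0,v)\ge\eta\,\mathcal E(v,v)$. Moreover,
$$\mathcal E(1_WF0,1_WF0)=2\|F0\|^2\sum_kp_k\min\{k,M\}\le CM^{2/3}.$$
By Lemma 2.6(a), (2.10) and the Cauchy–Schwarz inequality for $\mathcal E$,
$$\begin{aligned}-\mathcal E(r,v)&\le o(1)(Z^2+\|w\|_2^2)-\tfrac12\eta\lambda\,\mathcal E(v,v)+C\lambda M^{1/3}\mathcal E(v,v)^{1/2}\\&\le o(1)(Z^2+\|w\|_2^2)+C\lambda M^{2/3}.\end{aligned}$$
On the other hand, (2.9) and (2.10) give
$$\|w\|_2^2\le\mathcal E(w,v)\le-\mathcal E(r,v)+4\|w+r\|_2\|w\|_2 .$$
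With (3.7), these two inequalities imply
$$\|w\|_2\le o(1)Z+C\sqrt\lambda\,M^{1/3}+C\|f\|_2.$$
Using (3.7) again and absorbing the term $o(1)\|r\|_2$, we find
$$\|r\|_2\le o(1)\lambda\sqrt M+C\sqrt\lambda\,M^{1/3}+C\|f\|_2.\tag{3.8}$$

It remains to bound $f$. By Minkowski's inequality, $\|f\|_2\le\sum_{i\ge1}q_i\|u_{m-i}\|$, where
$$q_i=\Big(\sum_{l=0}^{M-1}p_{i+l}^2\Big)^{1/2}\le C\min\{i^{-5/6},M^{1/2}i^{-4/3}\}.$$
Thus $\sum_iq_i\le CM^{1/6}$. The probability weights $\pi_i=q_i/\sum_lq_l$ do not depend on $m$, and
$$\|f\|_2^2\le CM^{1/3}\sum_{i\ge1}\pi_i\|u_{m-i}\|^2.\tag{3.9}$$

*Step 2: convergence in the mean.* Take $M=M_N$, so that $\lambda M^{1/3}\to\infty$. By (3.6), (3.8) and (3.9),
$$\frac1M\sum_{n=m}^{m+M-1}\|x_n\|^2\le o(1)\Big(1+\sum_{i\ge1}\pi_i\|u_{m-i}\|^2\Big).$$
Sum this over the integers $m\in[N/4,N]$. For large $N$, each integer $n\in(N/2,N]$ lies in $M$ of the windows. Also $\|u_n\|\le C(1+\|x_n\|)$ for $n\ge0$. With $\Sigma_N=\sum_{n=1}^N\|x_n\|^2$, we get
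$$\Sigma_N-\Sigma_{\lfloor N/2\rfloor}\le o(1)(N+\Sigma_N).$$
So $a_N=\Sigma_N/N$ satisfies $a_N\le\frac23a_{\lfloor N/2\rfloor}+o(1)$ for large $N$. It is therefore bounded and tends to $0$. The averages converge by convexity of the squared norm.

*Step 3: convergence of the iterates.* Assume now that $\varepsilon(t_n)\log^4\lambda_n\to0$. Put
$$\lambda=\lambda_N,\qquad M=M_N,\qquad R=1+\sup_{n\le N}\|u_n\|,\qquad e_n=B_{t_n}y_n .$$
Apply Step 1 to the window of length $M'\le M$ that ends at $N$. By (3.6), (3.8), (3.9) and the Cauchy–Schwarz inequality,
$$\sum_{k=0}^{M'-1}\|e_{N-k}\|\le C\big(\lambda M'+R\,M'^{2/3}\big).$$
Summation over dyadic ranges of $k$ gives
$$\sum_{k=0}^{M-1}(k+1)^{-2/3}\|e_{N-k}\|\le C\big(\lambda M^{1/3}+R\log 2M\big)\le CR\log(1/\lambda).\tag{3.10}$$

Let $N-M<n\le N$. From (3.5),
$$\|u_n\|^2\le\|x_n\|^2-\langle e_n,u_n\rangle-2\lambda_n\langle Fx_n,u_n\rangle.\tag{3.11}$$
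We bound the three terms in turn. First, $\|x_n\|^2\le\sum_kp_k\|u_{n-k}\|^2$ by convexity.

Second, the quantities of Lemma 2.4 for $(\lambda_n,t_n)$ now satisfy $\theta_0=o(\log^{-2}\lambda)$ and $\Theta\le(J+1)\theta_0=o(1/|\log\lambda|)$. Lemma 2.6(b) therefore gives
$$-\langle e_n,u_n\rangle\le o(\lambda)R^2+o(1)\frac{R\|e_n\|}{\log(1/\lambda)} .$$

Third, since $\|x_n-u_n\|\le C\lambda R+\|e_n\|$,
$$\langle Fx_n,u_n\rangle\ge\eta\|u_n\|^2+\langle F0,u_n\rangle-CR(\lambda R+\|e_n\|).$$
We claim that, uniformly in $n$,
$$-\langle F0,u_n\rangle\le o(1)R^2+C\lambda^{-1/2}R\|e_n\| .$$
The left side is at most $CR$, so this is clear if $R\to\infty$ as $N\to\infty$. It is also clear at the indices with $\|e_n\|\ge\sqrt\lambda$. If $R$ stays bounded, then along any sequence of the remaining indices the weak cluster points of $u_n=y_n-\frac12e_n$ lie in $\operatorname{Fix}(S)$, by Lemma 2.1. The claim then follows from (1.1).

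Inserting these bounds in (3.11), we obtain
$$(1+\eta\lambda)\|u_n\|^2\le\sum_{k\ge1}p_k\|u_{n-k}\|^2+o(\lambda)R^2+o(1)\frac{R\|e_n\|}{\log(1/\lambda)} .\tag{3.12}$$
The terms of the sum with $n-k\le N-M$ add up to at most $CR^2(n-N+M)^{-1/3}$.

Let $\beta_k$ be the Taylor coefficients of
$$\frac1{\eta\lambda+(1-z)^{1/3}}=\sum_{j\ge0}(1+\eta\lambda)^{-j-1}\Big(\sum_{k\ge1}p_kz^k\Big)^j.$$
They are nonnegative and sum to $1/(\eta\lambda)$. They are at most the coefficients of $(1-z)^{-1/3}$, so $\beta_k\le C(k+1)^{-2/3}$. Multiply (3.12) by $\beta_{N-n}$, sum over $N-M<n\le N$, and use (3.10). This gives
$$\|u_N\|^2\le o(1)R^2+CR^2\sum_{k=0}^{M-1}\beta_k(M-k)^{-1/3}.$$
Fix $0<\delta<\frac12$ and split the last sum at $k=(1-\delta)M$. The sum is then at most
$$(\eta\lambda)^{-1}(\delta M)^{-1/3}+C\delta^{2/3}.$$
Since $\lambda M^{1/3}\to\infty$ and $\delta$ is arbitrary, it tends to $0$. Hence
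$$\|u_N\|=o(1)\Big(1+\sup_{n\le N}\|u_n\|\Big).$$
Applied at the indices where $\|u_N\|$ reaches a new maximum, this shows that $\{u_n\}$ is bounded. Consequently $u_n\to0$, and then $x_n\to0$ and $y_n\to0$. ∎

**Remark 3.4.** Take $\lambda_n=(n+2)^{-1/4}$ and $t_n=n+1$. The contraction condition $\varepsilon(t_n)=O(\lambda_n)$ forces $\omega(s)=O(s^{-1/4})$. Condition (C) holds exactly when $\omega(s)=o(\log^{-2}s)$. The iterates of Algorithm 3.2 converge whenever $\omega(s)=o(\log^{-4}s)$.

**Remark 3.5.** For $\omega=0$ and small $\lambda_n$, the mapping in (1.2) is a contraction, so Theorem 3.1 contains [2, Theorem 3.1]. Outside the contraction regime we assert the existence of solutions with residual $o(\lambda_n)$, but not of exact solutions. Theorem 3.3 concerns the modified recursion (3.5) and restricts the steps more than [2, Theorem 3.3] does, so it does not contain that theorem. The necessity of (C) is proved only for the implicit scheme.
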